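\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TA}{\mathcal{A}}
\newcommand{\TB}{\mathcal{B}}

\begin{document}

\title{A Short Proof of Parameter Synthesis for Timed Automata with One Parametric Clock and One Integer Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study dense-time parametric timed automata with one parameter, which ranges over the natural numbers, one clock that is compared with it, and any number of other clocks. The main theorem of Dai, Liu, Liu and Chen (2018) says that one can compute the set of parameter values for which such an automaton satisfies a given reachability or safety property. We give a short, self-contained proof, which also shows that this set is ultimately periodic. It has three steps: i) the clocks are made integer valued; ii) a shortest witness for a parameter value $p$ is shown to last $O(p)$ time units; and iii) the witness is folded into a word of length $p$, which a finite automaton can check. The only tools are the pigeonhole principle and the closure properties of regular languages. The property may compare any clock, or any difference of two clocks, with the parameter.
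\end{abstract}

\section{Introduction}
\label{sec:intro}
The designer of a real-time system often has to choose a time-out or a period before the system can be verified. {\em Timed automata} \cite{AD94} allow one choice to be checked at a time. It is more useful to leave the value open and to compute all the choices that make the system correct.

\subsection{Decidable parametric timed automata}
{\em Parametric timed automata} (PTAs) \cite{AHV93} turn this into the {\em parameter synthesis problem}. Some restriction is needed: once three clocks are compared with a single integer parameter, even the existence of a good value is undecidable \cite{BBLS15}. Dai, Liu, Liu and Chen \cite{DLLC18} consider {\em one-one PTAs}. These have dense time, one parameter $p\in\NN$, one clock compared with $p$, and arbitrarily many clocks compared only with constants. Their Theorem~1 states that synthesis is solvable for one-one PTAs and properties of the form $\exists\Diamond\phi$ or $\forall\Box\phi$.

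\subsection{Our contribution}
We give a new proof of that theorem. The idea is to write a run in rows of $p$ time units each. Events that are $p$ time units apart then lie in the same column, so a finite automaton reading the columns can check all the constraints without knowing $p$. This needs a number of rows that is independent of $p$, which a pigeonhole argument provides. The good values of $p$ are therefore the lengths of the words in a regular language.

The proof covers the whole model of \cite{DLLC18}: concretely constrained clocks, strict and diagonal constraints, linear expressions in $p$, and updates to nonzero constants. It also allows $\phi$ to compare every clock with $p$, as the syntax of \cite{DLLC18} does.

\subsection{Related work}
The proof in \cite{DLLC18} uses seven lemmas and an algorithm that generates runs. It assumes that the concretely constrained clocks have been eliminated, and concludes that all sufficiently large values of $p$ behave alike \cite[Lemma~7]{DLLC18}. That conclusion holds when there is only one clock, but fails for one-one PTAs in general (Example~\ref{ex:even} and Remark~\ref{rem:one}). So the other clocks need an argument, and ours includes them.

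The closest complete proof that we know has two parts. Alur, Henzinger and Vardi \cite{AHV93} treat one parametric clock in discrete time. They pass to {\em 0/1 automata}, whose edges take zero or one time unit, and describe the good valuations by formulas of linear arithmetic. Bene\v{s} {\em et al.} \cite{BBLS15} reduce dense time to that case, using an auxiliary clock, clock regions, and a corner-point abstraction extended to unbounded regions. These results allow many parameters, which ours does not. They are stated for reachability of locations, with resets to zero and without diagonal constraints, and so do not cover properties that compare the other clocks with $p$. Our proof needs neither corner points nor a decision procedure for arithmetic.

Other discrete-time results on one or two parametric clocks are in \cite{BO14,GH20,DCL18,TW26}. Synthesis for PTAs with a single clock in total follows from \cite{ALM18}. A survey is given in \cite{And19}.

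The ingredients of our proof have precedents. Keeping only the order of fractional parts is the idea behind regions \cite{AD94}. Recording the fractional part of the {\em date} of a reset is how timed automata are translated into register automata \cite{FHL10}; see also \cite{CL18}. As in \cite{BBLS15}, the finite control decides whether a comparison is strict. The last reset of each clock is singled out in \cite{CL18,FQSW19}. The folding adapts the way in which Ouaknine, Rabinovich and Worrell \cite{ORW09} stack the unit intervals of a bounded time domain; we stack intervals of the unknown length $p$. Our contribution is the combination of this folding with a bound on the duration that is linear in $p$.

\subsection{Organization}
Section~\ref{sec:pta} fixes the model and the problem. Section~\ref{sec:main} states and proves the theorem, and Section~\ref{sec:con} concludes.

\section{Parametric Timed Automata}
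\label{sec:pta}
The definitions are those of \cite{DLLC18}, specialised to one parameter. We write $p$ both for the parameter and for its value in $\NN=\{0,1,\dots\}$.

\subsection{Preliminaries}
Let $X$ be a finite set of clocks, and let $X_0=X\cup\{x_0\}$, where $x_0$ is a dummy clock whose value is always $0$. An {\em atom} is a constraint
\[
y-z\prec kp+c,
\]
where $y,z\in X_0$, $k,c\in\ZZ$ and ${\prec}\in\{<,\le\}$. It is {\em concrete} if $k=0$. Upper bounds, lower bounds and equalities are conjunctions of atoms, and a comparison with $\infty$ is a truth value. An {\em update set} $u$ consists of assignments $y:=b$ with $b\in\NN$, at most one for each $y\in X$. Applying it to a valuation $\omega$ gives $\omega[u]$.

We use two textbook facts, both effective. Call a condition on a word and some of its positions {\em regular} if a finite automaton can check it when those positions are marked.
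\begin{itemize}
\item[(R1)] Regular conditions are closed under Boolean operations and quantification over positions \cite{Buc60}. (Use the product and subset constructions; for an existential quantifier, guess the mark.)
\item[(R2)] The lengths of the words of a regular language form an ultimately periodic set. (Identify all letters and determinise; the result is a path leading into a cycle.)
\end{itemize}
Here $G\subseteq\NN$ is {\em ultimately periodic} if there are $T$ and $D\ge1$ such that $p\in G\Leftrightarrow p+D\in G$ for all $p\ge T$. To {\em compute} $G$ is to compute such $T$ and $D$, and the elements of $G$ below $T+D$.

\subsection{One-one PTAs and their semantics}
\begin{definition}[One-one PTA]
A PTA $\TA$ has a finite set of locations, an initial location $q_0$, an invariant $I_q$ for each location $q$, and finitely many transitions $(q,g,u,q')$. Invariants and guards $g$ are conjunctions of atoms, and $u$ is an update set. The PTA is {\em one-one} if there is a clock $x$ such that its non-concrete atoms mention no clocks other than $x$ and $x_0$.
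\end{definition}

Action labels play no role and are omitted. For $p\in\NN$, the states of $\TA[p]$ are the pairs $(q,\omega)$ with $\omega:X\to\mathbb{R}_{\ge0}$ and $\omega\models I_q$. A step between two states is either a {\em delay} $(q,\omega)\to(q,\omega+d)$ with real $d\ge0$, or an {\em action} $(q,\omega)\to(q',\omega[u])$ for a transition $(q,g,u,q')$ with $\omega\models g$. Runs are finite and start in $q_0$ with all clocks at $0$.

\subsection{The synthesis problem}
A {\em state formula} $\phi$ is a Boolean combination of locations and atoms, with no restriction on the clocks in these atoms. A {\em property} $\psi$ is either $\exists\Diamond\phi$ (some reachable state satisfies $\phi$) or $\forall\Box\phi$ (every reachable state does).

\begin{problem}[Parameter synthesis]
Given $\TA$ and $\psi$, compute the {\em feasible region} $\Gamma(\TA,\psi)=\{p\in\NN\mid\TA[p]\models\psi\}$.
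\end{problem}

\begin{example}
\label{ex:even}
Let $q_0$ have a loop with guard $y=2$ and update $y:=0$, and a transition to $q_1$ with guard $x=p\wedge y=0$. This PTA is one-one, and $\Gamma(\TA,\exists\Diamond q_1)$ is the set of even numbers. A similar example appears in \cite[Fig.~1]{GH20}.
\end{example}

\section{Parameter Synthesis for One-One PTAs}
\label{sec:main}

\begin{theorem}[Synthesis for one-one PTAs]
\label{th:main}
For every one-one PTA $\TA$ and every property $\psi$ of the form $\exists\Diamond\phi$ or $\forall\Box\phi$, the set $\Gamma(\TA,\psi)\subseteq\NN$ is ultimately periodic and can be computed from $\TA$ and $\psi$.
\end{theorem}

The proof takes three steps, with one lemma each.
\begin{enumerate}
\item Replace the real-valued clocks by integer clocks.
\item Show that a shortest accepting run lasts $O(p)$ time units.
\item Fold such a run into a word of length $p$.
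\end{enumerate}

\subsection{Reducing dense time to ticks}
We use a variant of the 0/1 automata of \cite{AHV93}.

\begin{definition}[Tick automaton]
A {\em tick automaton} $\TB$ has a finite set $S$ of control states, one of them initial, and finitely many edges. A configuration is a pair $(s,n)$ with $s\in S$ and $n:X\to\NN$; initially $n=0$. Each edge has a guard, which is a Boolean combination of atoms and must hold just before the edge is taken. There are three kinds of edge:
\begin{itemize}
\item a {\em tick} adds $1$ to every clock of $X$;
\item an {\em update edge} applies a possibly empty update set;
\item a {\em final edge} has no target and ends the run, which is then {\em accepting}.
\end{itemize}
We call $\TB$ {\em one-one} if the non-concrete atoms on its non-final edges mention no clocks other than $x$ and $x_0$.
\end{definition}

\begin{lemma}
\label{lem:tick}
From a one-one PTA $\TA$ and a state formula $\phi$ one can compute a one-one tick automaton $\TB$ such that, for all $p\in\NN$, $\TA[p]\models\exists\Diamond\phi$ if and only if $\TB[p]$ has an accepting run.
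\end{lemma}

\begin{proof}
We represent a valuation $\omega$ by maps $n:X_0\to\NN$, with $n(x_0)=0$, and $f:X_0\to(0,1)$, through
\begin{equation}
\label{eq:rep}
\omega(y)=n(y)+f(x_0)-f(y).
\end{equation}
Think of $f(x_0)$ as the fractional part of the present date, and of $f(y)$ as that of the date when $y$ was last set. Consider three moves.
\begin{itemize}
\item[(a)] Raise $f(x_0)$ by $d\ge0$. This is a delay of $d$.
\item[(b)] Lower $f(x_0)$ by $d>0$ and add $1$ to $n(y)$ for all $y\in X$. This is a delay of $1-d$.
\item[(c)] For each $y:=b$ in an update set $u$, put $n(y)=b$ and $f(y)=f(x_0)$. This turns $\omega$ into $\omega[u]$.
\end{itemize}
The {\em type} $\pi$ of $f$ is the total preorder that $f$ induces on $X_0$. As $(0,1)$ is dense and has no endpoints, the types that each kind of move can produce from $f$ depend only on $\pi$. Moreover $|f(z)-f(y)|<1$, so for every integer $e$ the condition $\omega(y)-\omega(z)\prec e$ is equivalent to
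\begin{equation}
\label{eq:atom}
\begin{cases}
n(y)-n(z)\le e & \text{if } f(z)\prec f(y),\\
n(y)-n(z)< e & \text{otherwise.}
\end{cases}
\end{equation}
Thus a Boolean combination $g$ of atoms holds for $\omega$ exactly when $g^\pi$ holds for $n$, where $g^\pi$ is $g$ with the strictness of each atom adjusted according to \eqref{eq:atom}.

The control states of $\TB$ are the pairs $(q,\pi)$. The initial one consists of $q_0$ and the type of a constant map. The edges leaving $(q,\pi)$ are:
\begin{itemize}
\item an empty update edge to $(q,\pi')$ for each type $\pi'$ that (a) can produce, and a tick to $(q,\pi')$ for each type $\pi'$ that (b) can produce, all with guard $I_q^\pi$;
\item for each transition $(q,g,u,q')$, an edge with guard $(I_q\wedge g)^\pi$ and update set $u$ to $(q',\pi')$, where $\pi'$ is produced by (c);
\item a final edge with guard $(I_q\wedge\phi_q)^\pi$, where $\phi_q$ is $\phi$ with $q$ replaced by true and the other locations by false.
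\end{itemize}
This automaton is one-one.

Given an accepting run of $\TB[p]$, start with $f\equiv1/2$ and make a corresponding move for each non-final edge. By \eqref{eq:rep} and \eqref{eq:atom} we obtain a run of $\TA[p]$ that ends in a state satisfying $\phi$. Each invariant holds because the next edge checks it.

Conversely, take a run of $\TA[p]$ that ends in such a state. Invariants are convex, so we may split its delays into delays shorter than $1$. Choose a starting date so that none of its finitely many states falls on an integer date. Start with $n=0$ and $f$ constant, and keep $f(x_0)$ equal to the fractional part of the date. Each step is then a move (a), (b) or (c). By \eqref{eq:atom}, $\TB[p]$ can follow these moves and then take its final edge.
\end{proof}

\subsection{Bounding the duration of a shortest run}
The {\em time} at which an edge is taken in a run is the number of ticks before it. A run of $\TB[p]$ is {\em $N$-short} if it has fewer than $Np$ ticks and takes at most $N$ edges at any one time.

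\begin{lemma}
\label{lem:short}
From a one-one tick automaton $\TB$ one can compute $N$ such that, for all $p\ge1$, if $\TB[p]$ has an accepting run then it has an $N$-short one.
\end{lemma}

\begin{proof}
Let $M\ge1$ be an integer bounding all $|k|$, $|c|$ and $b$ in the atoms and updates of $\TB$, so that $|kp+c|\le2Mp$. Take an accepting run with the fewest edges. It never leaves the same configuration twice. While time stands still, each clock either keeps its value or has a value in $\{0,\dots,M\}$. Hence at most $H=|S|(M+2)^{|X|}$ edges are taken at any one time.

To count the ticks, define the {\em signature} of $(s,n)$ to consist of
\begin{itemize}
\item the control state $s$;
\item the capped values $\min(n(x),2Mp+1)$ and $\min(n(y),2M+1)$ for $y\in X$;
\item the truth values of the concrete atoms of $\TB$.
\end{itemize}
If $\TB$ has $\ell$ concrete atoms, there are at most $Kp$ signatures, where $K=2^\ell|S|(2M+2)^{|X|+1}$. As $\TB$ is one-one, the signature determines which non-final edges are enabled. It also determines the signature after each such edge. This is clear for the capped values. For a concrete atom $y-z\prec c$, either the edge leaves $y-z$ unchanged, or one of $y,z$ is $x_0$ or has just been updated. In the latter case that clock is now at most $M$, so the new capped values decide the atom.

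Mark the final edge of the run and the last update of each clock, if there is one. The unmarked edges form at most $|X|+1$ blocks of consecutive edges, and these contain all the ticks. Put $L=3M+1$, and suppose that some block has at least $(L+K)p$ ticks. After its first $Lp$ ticks, the block passes through more than $Kp$ configurations, so two of them have the same signature. Delete the edges between these two. The remaining non-final edges can still be taken.

So can the final edge. Call a clock of $X$ {\em old} if it is not updated after the block, and call the other clocks of $X_0$ {\em new}. An old clock is not updated inside the block either, since last updates are marked. The deletion therefore lowers the final values of all old clocks by the same amount, and does not change those of new clocks. Only atoms that compare an old clock $y$ with a new clock $z$ could be affected. But the first $Lp$ ticks of the block count towards $y$ and not towards $z$. Hence, both before and after the deletion, the final values satisfy
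\[
n(y)-n(z)\ge Lp-M>2Mp,
\]
and these atoms keep their truth values too.

We have found a shorter accepting run, a contradiction. So every block has fewer than $(L+K)p$ ticks, and $N=\max\{H,(|X|+1)(L+K)\}$ is as required.
\end{proof}

\subsection{Folding a run into a word}

\begin{lemma}
\label{lem:fold}
Given a tick automaton $\TB$ and $N\ge1$, the set of $p\ge1$ for which $\TB[p]$ has an $N$-short accepting run is ultimately periodic and can be computed.
\end{lemma}

\begin{proof}
Consider tables with rows $0,\dots,N-1$ and columns $0,\dots,p-1$, in which each cell holds a possibly empty list of at most $N$ edges of $\TB$. We record an $N$-short run by listing, in row $i$ and column $r$, the edges taken at time $ip+r$. The possible columns form a finite alphabet that does not depend on $p$, and a table is a word of length $p$ over it. By (R2), it suffices to show that the following condition on a word is regular: {\em it records an accepting run of $\TB[p]$, where $p$ is its own length.}

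An {\em entry} $\alpha$ of a table is an occurrence of an edge in it. It is given by a column $r$, a row $i$ and a place in the list, and its time is $t(\alpha)=ip+r$. The row and the place range over fixed finite sets, so (R1) lets us quantify over entries. We claim that, for fixed $k,c\in\ZZ$, the condition
\begin{equation}
\label{eq:diff}
t(\alpha)-t(\alpha')\prec kp+c
\end{equation}
is regular. Fix the rows $i,i'$ of the two entries and put $m=k-i+i'$. For their columns $r,r'$, condition \eqref{eq:diff} says
\[
r-r'-mp\prec c.
\]
If $r\ge r'$, the left side is a sum over all columns, in which those in $(r',r]$ contribute $1-m$ and the others contribute $-m$. If $r<r'$, those in $(r,r']$ contribute $-1-m$ and the others $-m$. In either case the two contributions are consecutive integers, so they do not have opposite signs. The running sum is therefore monotone, and an automaton can stop adding once its absolute value exceeds $|c|$. This proves the claim.

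Order the entries by time and then by place in the list. By the claim, this order is regular. A table records an accepting run exactly when:
\begin{enumerate}
\item it has a first entry, which has time $0$ and leaves the initial control state, and its last entry is a final edge;
\item whenever $\alpha'$ is the next entry after $\alpha$, the edge $\alpha$ leads to the source of $\alpha'$, and $t(\alpha')-t(\alpha)$ is $1$ if $\alpha$ is a tick and $0$ otherwise;
\item the guard of every entry holds for the clock values produced by the earlier entries.
\end{enumerate}
Conditions 1) and 2) are regular by the claim and (R1). When they hold, the value of $y\in X_0$ just before an entry $\alpha$ is
\[
b_y+t(\alpha)-t(\alpha_y).
\]
Here, for $y\in X$, the entry $\alpha_y$ is the last one before $\alpha$ that updates $y$, and $b_y$ is the value it assigns; if there is none, $\alpha_y$ is the first entry and $b_y=0$. For $y=x_0$ we take $\alpha_y=\alpha$ and $b_y=0$. An atom $y-z\prec kp+c$ thus holds at $\alpha$ exactly when
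\[
t(\alpha_z)-t(\alpha_y)\prec kp+(c-b_y+b_z).
\]
For each of the finitely many possible values of $b_y$ and $b_z$, this has the form \eqref{eq:diff}. The entries $\alpha_y$ and $\alpha_z$ are defined from $\alpha$ by quantifying over entries. By (R1), the conjunction of 1), 2) and 3) is regular, and an automaton for it can be computed.
\end{proof}

\subsection{The proof of the main theorem}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Since $\Gamma(\TA,\forall\Box\phi)$ is the complement of $\Gamma(\TA,\exists\Diamond\neg\phi)$, we may assume that $\psi$ is $\exists\Diamond\phi$. Substituting $p-1$ for $p$ in $\TA$ and $\phi$ shifts the values by one, so it is enough to compute the feasible values $p\ge1$. Take $\TB$ from Lemma~\ref{lem:tick} and $N$ from Lemma~\ref{lem:short}. A value $p\ge1$ is feasible exactly when $\TB[p]$ has an $N$-short accepting run. By Lemma~\ref{lem:fold}, these values form an ultimately periodic set that can be computed.
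\end{proof}

The following two remarks are not needed for the proof.

\begin{remark}
Every ultimately periodic set is the feasible region of a one-one PTA. Take a finite automaton over one letter that accepts exactly the words whose lengths lie in the set. Give each transition the guard $y=1$ and the update $y:=0$. From each accepting state add a transition with guard $x=p\wedge y=0$ to a new location $q$, and take the property $\exists\Diamond q$.
\end{remark}

\begin{remark}
\label{rem:one}
If $x$ is the only clock, the threshold behaviour found in \cite{DLLC18} has a direct explanation. Let $M$ bound all $|k|$, $|c|$ and $b$ in $\TA$ and $\phi$. For every $p>2M$, the numbers $kp+c$ with $|k|,|c|\le M$ are ordered lexicographically by $(k,c)$. So for $p,p'>2M$ there is an increasing bijection of $\mathbb{R}$ that sends each $kp+c$ to $kp'+c$. Applied to the clock values, it maps the runs of $\TA[p]$ onto those of $\TA[p']$ and preserves $\phi$. The feasible region is therefore finite or cofinite. In particular, no PTA with a single clock has the feasible region of Example~\ref{ex:even}. The clock elimination of \cite{AHV93} does not contradict this, as it works in discrete time and produces a 0/1 automaton.
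\end{remark}

\section{Conclusion}
\label{sec:con}
For a dense-time PTA with one integer parameter and one parametric clock, the feasible region of a reachability or safety property is the set of lengths of a regular language, and an automaton for that language can be constructed. The restriction to one parametric clock is needed only to bound the duration of a shortest run. We have not tried to minimise the size of the automaton, and the folding does not apply as it stands to several independent parameters.

\end{document}
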